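# On the Price of Small Densities in Hellinger Distance and Its Relation to Quasi-Analyticity

Claude

*Autonomous unpublished manuscript*

**Résumé.** On étudie ce que coûte, pour le risque minimax en distance de Hellinger, l'absence de borne inférieure sur les densités. Pour les boules de Hölder, et pour des ellipsoïdes de fonctions périodiques définis par un poids concave à variation régulière d'indice positif, ce coût est gouverné par la plus grande mesure d'un ensemble de zéros. Pour ces ellipsoïdes, il est asymptotiquement nul pour tout rayon si et seulement si la classe est quasi-analytique.

**Summary.** We determine the asymptotic minimax Hellinger risk for densities that may vanish, in terms of constants defined by Poisson problems. For Hölder balls on $[0,1]^m$, the suitably normalized risk converges to a multiple of the largest measure of a zero set. We also treat Fourier ellipsoids on the circle with a concave, regularly varying weight of positive index. There, removing the lower bound on the densities is asymptotically free for every radius if and only if the class is quasi-analytic.

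## I. Introduction

Birgé [2], following Bretagnolle and Huber [4], found that smooth densities have two speeds of estimation when the loss is the squared Hellinger distance. For smoothness $s$ on $[0,1]^m$, the minimax risk is of order $n^{-2s/(2s+m)}$ when the densities are bounded away from zero (his case α). It can be as large as $n^{-s/(s+m)}$ when they are not (case β). His lower bound in case β needs more than zeros: it needs densities which are small on a set of fixed measure. This suggests a question. *What exactly does it cost to remove the lower bound on the densities, and for which families does it cost nothing?*

Much is now known on either side of this question. Exact Hellinger constants for densities bounded below follow from Nussbaum's Gaussian approximation [13]. Exact constants under other losses are known for analytic classes [8, 16]. They are also known for Hölder classes in the uniform norm [11], where the constant involves the largest value taken by a density of the family. For small densities, Patschkowski and Rohde [14] obtained pointwise rates. Ray and Schmidt-Hieber [15] showed that the Gaussian approximation fails at the level $n^{-s/(s+1)}$, which is the level responsible for case β. We know of no exact asymptotics for that case.

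We shall show that the answer depends on the family $\Theta$ through the number
$$\lambda=\sup_{f\in\Theta}|\{f=0\}|,$$
where $|\cdot|$ is Lebesgue measure. Writing $R(\Theta,n)$ for the minimax risk, we obtain three results.

i) For the Hölder ball of any smoothness $s>0$ and radius $L$ on $[0,1]^m$,
$$n^{s/(s+m)}R(\Theta,n)\to\kappa_{s,m}\,L^{m/(s+m)}\,\lambda,\qquad 0<\kappa_{s,m}<\infty. \tag{1.1}$$

ii) Consider densities on the circle whose Fourier coefficients satisfy $\sum_{j\ne0}e^{2w(|j|)}|c_j|^2\le L^2$, where $w$ is concave and regularly varying of index $\gamma\in(0,1]$. With $N_n=\lceil w^{-1}(\frac12\log n)\rceil$,
$$R(\Theta,n)\sim\frac{2N_n}{n}\Big[\frac{1-\lambda}{8}+2^{1/\gamma}\kappa\,\lambda\Big], \tag{1.2}$$
where $\kappa\in[1/8,5]$ is universal. Under a lower bound on the densities the bracket becomes $1/8$. Cases α and β are thus mixed in the proportions $1-\lambda$ and $\lambda$.

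iii) For these ellipsoids, removing the lower bound is asymptotically free for every $L$ if and only if $\int_1^\infty w(t)t^{-2}dt=\infty$. This is the Denjoy–Carleman condition of quasi-analyticity.

The constants $\kappa_{s,m}$ and $\kappa$ are values of explicit Poisson estimation problems. We do not compute them, and iii) does not depend on their values.

Section II studies zero sets, and Section III defines the constants by a rescaling in the spirit of [6]. Sections IV and V give the upper and lower bounds, which are put together in Section VI.

For nonnegative integrable functions we put $h^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2$. This is convex in each argument and at most $\frac12\int|f-g|$. Then
$$R(\Theta,n)=\inf_{\hat f}\sup_{f\in\Theta}\mathbb E_fh^2(f,\hat f),$$
where $\hat f$ is a density built from $n$ i.i.d. observations. By convexity, allowing randomized estimates changes nothing. We write $Z(f)=\{f=0\}$ and $n_0=\lceil n/\log n\rceil$. The letters $C$ and $c$ denote generic positive constants.

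## II. Smoothness and Zero Sets

Let $s=p+\alpha$, with $p\ge0$ an integer and $0<\alpha\le1$. For a function $g$ on a cube, let $[g]$ be the least constant such that
$$|D^kg(x)-D^kg(y)|\le[g]\,|x-y|^\alpha\qquad\text{for all multi-indices }|k|=p .$$
Our first family $\Theta_s(L)$ consists of the densities on $[0,1]^m$ with $[f]\le L$.

The second family lives on $\mathbb T=\mathbb R/\mathbb Z$ and depends on a weight, always assumed to satisfy:

**W.** *The function $w$ is increasing and concave on $[0,\infty)$, and $w(0)=0$. For some $\gamma\in(0,1]$ and every $x>0$, $w(xt)/w(t)\to x^\gamma$ as $t\to\infty$.*

Let $\Theta_w(L)$ be the set of continuous densities with
$$\|f\|_w^2=\sum_{j\ne0}e^{2w(|j|)}|c_j(f)|^2\le L^2 .$$
The weight is subadditive, and $w(t)/t$ decreases to a limit $a\ge0$. We put $N_n(x)=\lceil w^{-1}(x\log n)\rceil$ and $N_n=N_n(1/2)$. Then $N_n(x)\sim(2x)^{1/\gamma}N_n$, and $N_n$ is bounded by a power of $\log n$. If $a=0$ we have $\log n=o(N_n)$, while if $a>0$ we have $N_n\sim\log n/(2a)$.

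In both families $L>0$, and we write $\lambda=\lambda(L)$. Both are compact for the uniform norm. If $f_i\to f$ uniformly and $t_i\to0$, then $\limsup|\{f_i\le t_i\}|\le|Z(f)|$. Hence
$$\sup_{f\in\Theta}|\{f\le t\}|\to\lambda\qquad\text{as }t\downarrow0. \tag{2.1}$$

**Lemma 2.1.** *Let $[g]\le2$ on a cube $Q$ of side $T$, and let $\theta>0$.*

i) *If $|g|\le\theta T^s$, then $|D^kg|\le\omega(\theta)T^{s-|k|}$ for $|k|\le p$, where $\omega(\theta)\to0$ as $\theta\to0$.*

ii) *There is an integer $j(\theta)$ with the following property. If $g\ge0$ and $\max g\ge\theta T^s$, then $g\ge\theta T^s/2$ on some dyadic subcube of $Q$ of side $2^{-j(\theta)}T$.*

*Proof.* By scaling we may take $T=1$. Taylor's formula and the equivalence of norms on polynomials of degree $p$ give $\|D^kg\|_\infty\le C(1+\|g\|_\infty)$. Then i) follows from Ascoli's theorem. We also get $|g(x)-g(y)|\le C(1+\|g\|_\infty)|x-y|^{s\wedge1}$, which gives ii) near a point of maximum. □

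**Proposition 2.2.** *If $\int_1^\infty w(t)t^{-2}dt=\infty$, then $\lambda(L)=0$ for every $\Theta_w(L)$. Otherwise every arc carries a density $\varphi$ with $\|\varphi\|_w<\infty$, so that $\lambda(L)\to1$ as $L\to\infty$.*

*Proof.* By a theorem of Beurling [10, Ch. VII.B], a nonzero $f\in\mathbb L^2(\mathbb T)$ with
$$\sum_{N\ge1}N^{-2}\log\sum_{|j|>N}|c_j(f)|^2=-\infty$$
cannot vanish on a set of positive measure. The inner sum is at most $L^2e^{-2w(N)}$, which gives the first assertion.

If the integral converges, Ingham's theorem [9] gives a nonzero continuous function carried by the arc, with Fourier coefficients $O(e^{-2w(|j|)})$. By subadditivity of $w$, its squared modulus has finite norm $\|\cdot\|_w$. □

For the lower bounds we shall need room to perturb a density with a large zero set.

**Proposition 2.3.** *In both families, $\lambda(L)=\sup_{L'<L}\lambda(L')$.*

*Proof.* Let $f$ belong to the family, with $|Z(f)|>0$. We shall strictly decrease its norm while losing an arbitrarily small part of $Z(f)$.

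Consider first $\Theta_w(L)$. Proposition 2.2 gives a density $\varphi$ of finite norm on an arbitrarily short arc. The scalar products $\langle f,\varphi(\cdot-y)\rangle_w$ have mean zero in $y$, so after a translation $\langle f,\varphi\rangle_w\le0<\|f\|_w^2$. Hence $\|(1-t)f+t\varphi\|_w<\|f\|_w$ for small $t>0$.

For $\Theta_s(L)$, divide $f$ by $L$, so that $[f]\le1$. It suffices to increase $\int f$ while keeping $[f]\le1$. By Lemma 2.1, at each interior density point $z$ of $Z(f)$,
$$D^kf(x)=o(|x-z|^{s-|k|}),\qquad |k|\le p. \tag{2.2}$$
Take one such point as the origin. For $y\ne0$ there is another one, $z$, with $|y-z|<|y|$. Hence $|D^kf(y)|<|y|^\alpha$ for $|k|=p$. By (2.2) and compactness, the supremum of $|D^kf(y)|/|y|^\alpha$ is less than some $\beta\in(1/2,1)$.

Call an increment $\Delta=D^kf(x)-D^kf(y)$, with $|k|=p$ and $x\neq y$, *tight* if $|\Delta|\ge\beta|x-y|^\alpha$. For $r_0$ small, a tight increment with $|x|\le r_0$ satisfies $|x-y|\le|x|/2$. Otherwise we could find tight increments with $x_i\to0$, $y_i\to y$ and $|x_i-y_i|>|x_i|/2$. Their quotients $|\Delta|/|x_i-y_i|^\alpha$ would tend to $0$ if $y=0$, and to $|D^kf(y)|/|y|^\alpha<\beta$ if $y\ne0$.

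Let $\zeta$ be smooth, with values in $[0,1]$, equal to $1$ near $0$ and supported in the open unit ball. With $q=s+m+1$ and $r$ much smaller than $r_0$, put
$$\psi(x)=1+\zeta(x/r_0)\frac{r_0^q}{(|x|^2+r^2)^{q/2}},\qquad\varphi(x)=c\,\psi(0)r^s\zeta(x/r),$$
and $f_t=f+t(\varphi-\psi f)$. We have $|D^l\psi(x)|\le C\psi(x)|x|^{-|l|}$ for $|l|\le p+1$, and $\psi(0)\le C\psi(x)$ for $|x|\le2r$. The constants do not depend on $r$ or $r_0$.

A tight increment with both points outside the ball of radius $r_0$ is multiplied by $1-t$. Consider a tight increment with $|x|\le r_0$. By Leibniz's formula and (2.2), the corresponding increment of $\varphi-\psi f$ is $-\psi(x)\Delta$, up to an error of at most
$$(Cc+o(1))\,\psi(x)|x-y|^\alpha ,$$
where $o(1)$ refers to $r_0\to0$. For $c$ and $r_0$ small, this error is at most $\psi(x)|\Delta|$. So no tight increment grows in modulus when $t\psi\le1$. The other increments remain below $|x-y|^\alpha$ for small $t$, since $[\varphi-\psi f]<\infty$. Thus $f_t\ge0$ and $[f_t]\le1$ for small $t$.

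Finally,
$$\int\varphi\ge c\Big(\int\zeta\Big)\frac{r_0^q}r,\qquad\int\psi f\le\int f+o(1)\frac{r_0^q}r .$$
Taking $r_0$ small and then $r$ small gives $\int f_t>\int f$. Moreover $f_t$ vanishes on $Z(f)$ outside the ball of radius $r$. □

## III. Two Poisson Problems

In this section we observe a Poisson process with unknown intensity $g$, and the loss is $h^2(g,\hat g)$.

We begin with a bound which needs no lower bound on $g$. Up to constants it belongs to the dimension theory of [1, 3]; see also [5] for mixtures. The proof uses a tempered posterior, as in [17].

**Lemma 3.1.** *Let $\mathcal C$ be a compact convex set, of dimension $d$, of nonnegative continuous functions on a cube or on $\mathbb T$. There is an estimate such that, for every $g$,*
$$\mathbb E_gh^2(g,\hat g)\le5d+8h^2(g,P)\qquad\text{whenever }P\in\mathcal C\text{ and }P\ge g .$$

*Proof.* Let $\ell(u)=\sum_i\log(u/g)(X_i)-\int(u-g)$, and let $du$ be Lebesgue measure on $\mathcal C$. Take for $\hat g$ the mean of the probability proportional to $e^{\ell(u)/2}du$, which does not depend on $g$. Put
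$$W=\int e^{\ell(u)/2}du,\qquad I=\int e^{-h^2(g,u)/2}du .$$
Since $\mathbb Ee^{\ell(u)/2}=e^{-h^2(g,u)}$, Jensen's inequality gives
$$\tfrac12\mathbb Eh^2(g,\hat g)\le\mathbb E\log\Big[W^{-1}\int e^{\ell(u)/2+h^2(g,u)/2}du\Big]\le\log I-\mathbb E\log W .$$
For $v=(8P+u)/9$ we have $v\ge8g/9$, so
$$-\mathbb E\ell(v)\le\int\frac{(g-v)^2}v\le9h^2(g,v)\le8h^2(g,P)+h^2(g,u).$$
A change of variables gives $W\ge9^{-d}\int e^{\ell(v)/2}du$. Jensen's inequality for the probability $I^{-1}e^{-h^2(g,u)/2}du$ then yields
$$\mathbb E\log W\ge\log I-d\log9-4h^2(g,P).$$
The result follows since $2\log9<5$. □

Suppose $[g]\le1$ on a cube $Q$ of side $T$, and that some bound on $g$ is known. Adding $CT^s$ to a Taylor polynomial gives a polynomial $P$ with $g\le P\le g+2CT^s$. Lemma 3.1 then gives an estimate on $Q$ with risk at most
$$C\Big[1+\int_Q\min(T^s,T^{2s}/g)\Big], \tag{3.1}$$
where $C$ depends only on $s$ and $m$.

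**The first constant.** Let $\rho_s(T,\theta)$ be the minimax risk over the intensities on $[0,T]^m$ with $[g]\le1$ and $0\le g\le\theta T^s$. Define
$$\kappa_{s,m}=\lim_{\theta\downarrow0}\ \limsup_{T\to\infty}\ T^{-m}\rho_s(T,\theta).$$
The outer limit is monotone. It is finite by (3.1), applied to cubes of side between $1$ and $2$. To see that it is positive, place a fixed small bump in each unit cube, independently with probability $1/2$. For large $T$ this prior is admissible, and each unit cube contributes a fixed positive Bayes risk.

**The second constant.** Let $\rho(N,M)$ be the minimax risk over the trigonometric polynomials $g$ of degree at most $N$ with $0\le g\le MN$.

Both problems have compact parameter sets and bounded losses, so they have least favourable priors by the minimax theorem [12]. In the second problem, the Bayes risk is concave in the prior and invariant under rotations. We may therefore take a rotation-invariant least favourable prior $\Pi_{N,M}$. Under it, the mean posterior variance of $\sqrt{g(x)}$ does not depend on $x$. Hence, for every $x$ and every estimate $S$,
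$$\mathbb E\big(S-\sqrt{g(x)}\big)^2\ge2\rho(N,M). \tag{3.2}$$

**Lemma 3.2.** *For $0<t\le1/2$ and an integer $b\ge1$, there is a trigonometric polynomial $\psi\ge0$ of degree at most $2b/t$ with $\int\psi=1$ and $\int_{t\le|x|\le1/2}\psi\le2^{-b}$.*

*Proof.* Put $K=\lceil2/t\rceil$ and normalize $(\sin\pi Kx/(K\sin\pi x))^{2b}$. This polynomial has degree $b(K-1)$ and equals $1$ at $0$, so its integral is at least $1/(2bK)$. It is bounded by $(2K|x|)^{-2b}$, so its tail integral is at most $4^{1-2b}/(K(2b-1))$. □

Let $D_N$ be the Dirichlet kernel, $d=2N+1$, and $K_N=D_N^2/d$ the corresponding Fejér kernel. Let $e_1,\dots,e_d$ be a real orthonormal basis of the trigonometric polynomials of degree at most $N$.

**Lemma 3.3.** *Let $u=\sum\xi_ie_i$, where the $\xi_i$ are i.i.d. with density $\tau^{-1}\cos^2(\pi\xi/2\tau)$ on $[-\tau,\tau]$. Assume $\sigma=d\tau<1$. We observe a Poisson process of intensity $A(1+u)$, where $A\ge0$ is continuous and known. If $A(x)>0$ and $B\ge0$, every estimate $S$ satisfies*
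$$\mathbb E\Big(S-\sqrt{A(x)(1+u(x))+B}\Big)^2\ge\frac d4\cdot\frac{A(x)}{(1+\sigma)A(x)+B}\cdot\frac{A(x)}{(K_N*A)(x)/(1-\sigma)+\pi^2/\tau^2}.$$

*Proof.* We have $|u|\le\sigma$. The van Trees inequality [7] bounds the risk below by the squared mean derivative of the target in a given direction, divided by the sum of the mean Fisher information and the prior information in that direction.

Take the direction $(e_i(x))_i$, which moves $u$ by $D_N(\cdot-x)$. The derivative of the target is at least $dA(x)/\big(2\sqrt{(1+\sigma)A(x)+B}\big)$. The Fisher information is at most $d(K_N*A)(x)/(1-\sigma)$, and the prior information is $d\pi^2/\tau^2$. □

**Proposition 3.4.** *There is a constant $\kappa\in[1/8,5]$ such that $\rho(N,M)\sim2\kappa N$ whenever $N,M\to\infty$ with $\log M=o(N)$.*

*Proof.* Put $\kappa=\sup_M\liminf_N\rho(N,M)/(2N)$. Lemma 3.1 gives $\kappa\le5$. Since $\rho$ increases with $M$, the lower limit of $\rho(N,M)/(2N)$ is at least $\kappa$.

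For the upper limit we glue copies of a prior. Fix $\varepsilon<1/2$, a large $N$ and $M$. Let $g_1,\dots,g_q$ be independent with law $\Pi_{N,M}$, and cut $\mathbb T$ into $q$ equal arcs $I_j$. Take $\psi$ from Lemma 3.2 with $t=\varepsilon/q$ and $b=\lfloor\varepsilon^2N\rfloor$. Put
$$\phi_j=1_{I_j}*\psi,\qquad G(x)=q\sum_j\phi_j(x)g_j(qx).$$
Then $0\le G\le qMN$, and $G$ has degree at most $(1+2\varepsilon)qN$.

A process of intensity $G$ can be simulated from independent processes of intensities $g_j$. Each point $y$ of the $j$-th process is sent to a solution $x$ of $qx=y$, chosen with probability $\phi_j(x)$. These probabilities sum to one.

If $x\in I_j$ is at distance at least $\varepsilon/q$ from the endpoints, then $|G(x)-qg_j(qx)|\le qMN2^{-b}$. By (3.2) and the triangle inequality, for $N'\ge(1+2\varepsilon)qN$,
$$\rho(N',M)\ge(1-2\varepsilon)\,q\,\Big(\sqrt{\rho(N,M)}-\sqrt{MN2^{-b}}\Big)_+^2 .$$
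Let $N'\to\infty$, with $q$ as large as possible. This gives
$$\kappa\ge\frac{1-2\varepsilon}{1+2\varepsilon}\cdot\frac1{2N}\Big(\sqrt{\rho(N,M)}-\sqrt{MN2^{-b}}\Big)_+^2 .$$
When $\log M=o(N)$ we have $MN2^{-b}\to0$. Since $\varepsilon$ is arbitrary, the upper limit is at most $\kappa$.

Finally, Lemma 3.3 with $A=N^4$, $B=0$ and $\tau=N^{-3/2}$ gives $\rho(N,2N^3)\ge(1-o(1))N/4$. Hence $\kappa\ge1/8$. □

## IV. Upper Bounds for the Risk

Set aside a preliminary sample of $n_0$ observations and put $\nu=n-2n_0$. The remaining observations yield an independent Poisson process of intensity $\nu f$, except on an event of probability $o(1/n)$. Such events may be ignored, because the final loss is at most $1$.

A histogram of the preliminary sample, with $\lceil\log n\rceil$ cells per coordinate, gives $\tilde f$ with $\|\tilde f-f\|_\infty\le\eta_n$ for some $\eta_n\to0$. This holds outside an event of probability $o(1/n)$, uniformly in $f$.

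We truncate any estimate $\hat f$ pointwise to $[(\tilde f-\eta_n)_+,\tilde f+\eta_n]$ and call the result $f^*$. Truncation reduces the pointwise error and ensures $|f^*-f|\le2\eta_n$. If $\vartheta$ is the angle between $\sqrt{f^*}$ and $\sqrt f$, then $\sin^2\vartheta\le2h^2(f,f^*)\le2\eta_n$. Therefore
$$h^2\Big(f,\frac{f^*}{\int f^*}\Big)=\frac{\sin^2\vartheta}{1+\cos\vartheta}\le\frac{h^2(f,f^*)}{1-\eta_n}.$$
It is thus enough to bound $\mathbb Eh^2(f,f^*)$ in the Poisson model, conditionally on a good preliminary sample. All bounds below are uniform in $f$.

**Proposition 4.1.** $\ \limsup n^{s/(s+m)}R(\Theta_s(L),n)\le\kappa_{s,m}L^{m/(s+m)}\lambda$.

*Proof.* Put
$$\delta=(\nu L)^{-1/(s+m)},\qquad g(y)=\frac{f(\delta y)}{L\delta^s},\qquad V=\delta^{-m}. \tag{4.1}$$
After dilation we observe a process of intensity $g$ on $[0,1/\delta]^m$, with $[g]\le1$, and losses are multiplied by $\nu$. We must obtain a risk of at most $(\kappa_{s,m}\lambda+o(1))V$.

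Fix $\theta>0$, and put $\theta'=2^{-j(\theta)m-2}\theta$ and $J=\lfloor\frac13\log_2(1/\delta)\rfloor$. Consider the dyadic subcubes of generations $J$ to $2J$. Their sides $T$ lie between $\delta^{-1/3}$ and $2\delta^{-2/3}$. Call such a cube *low* if it contains at most $(n_0/\nu)\theta'T^{s+m}$ dilated preliminary observations.

This threshold exceeds a positive power of $n$. By Chernoff's bound, outside an event of probability $o(1/n)$, the mean of $g$ is less than $2\theta'T^s$ on every low cube and greater than $\theta'T^s/2$ on every other one. Lemma 2.1 ii) then has two consequences:

- On a low cube, $g\le\theta T^s$.
- Every other cube contains a dyadic subcube, $j'=j(\theta'/2)$ generations further down, on which $g\ge A:=\theta'\delta^{-s/3}/4$.

Let $W$ be the union of the low cubes. On $W$ we have $f(\delta y)\le L\theta(2\delta^{1/3})^s$, so $|W|\le(\lambda+o(1))V$ by (2.1). On each maximal low cube we use a minimax estimate for the problem defining $\rho_s(T,\theta)$. The total risk on $W$ is at most
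$$\Big(\lambda\limsup_TT^{-m}\rho_s(T,\theta)+o(1)\Big)V .$$

Let $E=\{g<A\}\setminus W$. Any cube of the generations considered which meets $E$ is not low, so it contains a subcube $j'$ generations down which misses $E$. Iterating,
$$|E|\le(1-2^{-j'm})^{\lfloor J/j'\rfloor}V=o(V).$$
Cut the complement of $W$ into dyadic cubes of side between $T_0$ and $2T_0$, with $T_0$ fixed, and use (3.1) on each. The risk there is at most
$$C\big[T_0^{-m}V+T_0^s|E|+T_0^{2s}V/A\big]=(CT_0^{-m}+o(1))V .$$
Let $T_0\to\infty$ and $\theta\to0$. □

**Proposition 4.2.** *We have*
$$\limsup\frac n{2N_n}R(\Theta_w(L),n)\le\frac{1-\lambda}8+2^{1/\gamma}\kappa\lambda .$$
*For the subfamily $\{f\ge c\}$, where $0<c<1$, the bound is $1/8$.*

*Proof.* Cut $\mathbb T$ into $q+1$ equal arcs and fix $t>0$; both $q$ and $t$ will be chosen below. Call an arc *low* if $\tilde f<t/2$ somewhere on it. For large $n$, every low arc meets $\{f\le3t/4\}$, and $f\ge t/4$ on the other arcs. Let $\mu$ be the total length of the low arcs.

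*The arcs which are not low.* Use $\hat f=\nu^{-1}\sum_iD_{N_n}(\cdot-X_i)$. Its variance is $(2N_n+1)(K_{N_n}*f)/\nu$, and its integrated squared bias is at most $L^2/n$. By equicontinuity, $K_{N_n}*f-f\to0$ uniformly. After truncation,
$$(\sqrt{f^*}-\sqrt f)^2\le(1+o(1))\frac{(\hat f-f)^2}{4f}$$
on these arcs. They therefore contribute at most
$$\frac{2N_n}n\Big(\frac{1-\mu}8+o(1)\Big). \tag{4.2}$$
If $f\ge c$, the choice $t<c$ leaves no low arc, which proves the last assertion.

*The low arcs when $a=0$.* Fix $\varepsilon>0$. By (2.1), choose $t$ with $\sup_f|\{f\le t\}|\le\lambda+\varepsilon$. Then take $q>1/\varepsilon$ so large that every $f$ oscillates by at most $t/4$ on each arc. This gives $\mu\le\lambda+\varepsilon$.

Put $N=N_n(1+\varepsilon)$. By the Cauchy–Schwarz inequality, $\sum_{|j|>N}|c_j(f)|=o(1/n)$. So there is a trigonometric polynomial $P$ of degree at most $N$ with $f\le P\le f+o(1/n)$.

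A process of intensity $\nu P$ is the union of ours and of an independent process which is empty with probability $1-o(1)$. The expectation of a nonnegative statistic under $\nu f$ is thus at most $1+o(1)$ times its expectation under $\nu P$. Since also $h^2(f,P)=o(1/n)$, we may replace $f$ by $P$.

Let $I$ be a low arc and $I'$ the concentric arc of length $1/q$. Take $\psi$ from Lemma 3.2 with radius $1/(2q(q+1))$ and $b=\lceil2\log_2n\rceil$, and put $\phi=1_{I'}*\psi$. Keep each point $x$ of the process with probability $\phi(x)$, and send it to $qx$. The result is a Poisson process of intensity
$$G(y)=\frac\nu q\sum_{x:\,qx=y}\phi(x)P(x).$$
This is a nonnegative trigonometric polynomial. Its degree is at most some $N'\sim N/q$, because $\psi$ has degree $O(\log n)=o(N)$.

The weights $\phi(x)$ in the sum add up to one, and $\phi\ge1-n^{-2}$ on $I$. Hence $G\le nN'$ for large $n$, and
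$$qG(qx)/\nu=P(x)+O(n^{-2})\qquad\text{on }I .$$
Let $\hat G$ be minimax for the problem defining $\rho(N',n)$, and estimate $P(x)$ on $I$ by $q\hat G(qx)/\nu$. The map $x\mapsto qx$ is injective on $I$. So, by Proposition 3.4, the risk on $I$ is at most
$$(1+o(1))\frac{\rho(N',n)}\nu=(1+o(1))\frac{2\kappa N}{qn}.$$
Summing over the $\mu(q+1)$ low arcs and adding (4.2), we obtain
$$\frac{2N_n}n\Big[\frac{1-\mu}8+(1+\varepsilon)(2+2\varepsilon)^{1/\gamma}\kappa\mu+o(1)\Big].$$
This increases with $\mu$ because $\kappa\ge1/8$. Let $\varepsilon\to0$.

*The low arcs when $a>0$.* The densities are now holomorphic and uniformly bounded in the strip $|\mathrm{Im}\,z|\le a/(4\pi)$, and $\lambda=0$. By compactness and Hurwitz's theorem, each has at most $K$ zeros on $\mathbb T$, for a fixed $K$. Given $q$, compactness provides $t$ such that $\{f\le t\}$ meets at most $2K$ arcs for every $f$.

On an arc, Taylor's formula with $d$ terms has error at most $C(C/q)^d$. This is $O(n^{-2})$ for $d=\lceil2\log n/\log(q/C)\rceil$. By Lemma 3.1, the low arcs contribute at most $CK\log n/(n\log q)$. Since $N_n\sim\log n/(2a)$, we conclude by letting $q\to\infty$. □

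## V. Lower Bounds for the Risk

In this section $\nu=n+n_0$. The following lemma allows us to use priors on functions which are only approximately densities.

**Lemma 5.1.** *Let $F\ge0$ be random, with $F/\int F\in\Theta$ and $|\int F-1|\le n^{-c}$. Let $B_n$ be the Bayes risk for estimating $F$ from a Poisson process of intensity $\nu F$. Then, for large $n$,*
$$\sqrt{B_n}\le(1+o(1))\sqrt{R(\Theta,n)}+n^{-1/2}.$$

*Proof.* Put $z=\int F$ and let $S$ be the number of points. Except with probability $o(1/n)$ we have $S\ge n$, and we apply a density estimate $\hat p$ to $n$ points chosen at random. For $\hat F=(S/\nu)\hat p$,
$$h(F,\hat F)\le2^{-1/2}\big|\sqrt{S/\nu}-\sqrt z\big|+\sqrt z\,h(F/z,\hat p).$$
It remains to note that $\mathbb E(\sqrt S-\sqrt{\nu z})^2\le1$. □

**Proposition 5.2.** $\ \liminf n^{s/(s+m)}R(\Theta_s(L),n)\ge\kappa_{s,m}L^{m/(s+m)}\lambda$.

*Proof.* Take $L'<L$, $f_0\in\Theta_s(L')$, and a small $\varepsilon$ with $(1+\varepsilon)L'<L$. Rescale $f_0$ into $g_0$ by (4.1), with $L'$ in place of $L$.

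Choose a smooth $\chi$ on the unit cube, with values in $[0,1]$, which vanishes near the boundary and equals $1$ on the concentric cube of side $1-\varepsilon$. Next choose $\theta$ small, depending on $\chi$ and $\varepsilon$. Then fix $T\ge1/\varepsilon$ with $\rho_s(T,\theta)\ge(\kappa_{s,m}-\varepsilon)T^m$.

In a grid of side $T$, select the cubes $Q\subset[0,1/\delta]^m$ on which $g_0$ vanishes on a fraction greater than $1-2^{-j(\theta)m}$. The averages of $1_{Z(f_0)}$ over grids of mesh tending to zero converge to it in $\mathbb L^1$. So the selected cubes have total volume at least $(|Z(f_0)|-o(1))V$. On them, $g_0\le\theta T^s$ by Lemma 2.1 ii).

On the selected cubes, draw independent functions $g_Q$ from the least favourable prior for $\rho_s(T,\theta)$. With $\chi_Q$ the copy of $\chi$ on $Q$, put
$$g=g_0+\sum_Q\chi_Qv_Q\ge0,\qquad v_Q=g_Q-g_0 .$$

We first check that $[g]\le1+\varepsilon$. Lemma 2.1 i) applies to each $v_Q$. For $|k|=p$, write
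$$D^kg=D^kg_0+\sum_Q\chi_QD^kv_Q+E,$$
where $E$ collects the terms in which $\chi_Q$ is differentiated. Then $|E|\le C\omega(\theta)T^\alpha$ and $|\nabla E|\le C\omega(\theta)T^{\alpha-1}$. The increments of $E$ are therefore at most $C\omega(\theta)|x-y|^\alpha$. For the other terms there are two cases.

- If $x$ and $y$ lie in the same selected cube, their increment is a convex combination of the increments of $D^kg_0$ and $D^kg_Q$, plus $(\chi_Q(x)-\chi_Q(y))D^kv_Q(y)$. The last term is at most $C\omega(\theta)|x-y|^\alpha$.
- Otherwise, if $x$ lies in a selected cube $Q$, then $\mathrm{dist}(x,\partial Q)\le|x-y|\wedge T$. Hence $|\chi_Q(x)D^kv_Q(x)|\le C\omega(\theta)|x-y|^\alpha$, and the same holds at $y$.

Thus $[g]\le1+C\omega(\theta)\le1+\varepsilon$ for small $\theta$. The function $F(x)=L'\delta^sg(x/\delta)$ satisfies $[F]\le(1+\varepsilon)L'$ and $\|F-f_0\|_\infty=O(\delta^s)$. So Lemma 5.1 applies for large $n$.

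On $Q$, our process can be simulated from one of intensity $g_Q$, by thinning and adding independent points. The data outside $Q$ are independent of $g_Q$, and $g=g_Q$ on the inner cube where $\chi_Q=1$.

By (3.1), used on cubes of side between $1$ and $2$, $g_Q$ can be estimated from its own process on the rest of $Q$ with risk at most $C\varepsilon T^m$. Here $C$ depends only on $s$ and $m$. The Bayes risk on the inner cube is therefore at least $\rho_s(T,\theta)-C\varepsilon T^m$.

Summing over the selected cubes gives
$$\liminf n^{s/(s+m)}R(\Theta_s(L),n)\ge(\kappa_{s,m}-C\varepsilon)\,L'^{\,m/(s+m)}\,|Z(f_0)| .$$
Let $\varepsilon\to0$, and use Proposition 2.3. □

**Proposition 5.3.** *We have*
$$\liminf\frac n{2N_n}R(\Theta_w(L),n)\ge\frac{1-\lambda}8+2^{1/\gamma}\kappa\lambda .$$
*For the subfamily $\{f\ge c\}$, where $0<c<1$, the bound is $1/8$.*

*Proof.* Take a density $f_0$ with $\|f_0\|_w<L$. For $0<\varepsilon<1/4$, put
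$$N'=N_n(\tfrac12-2\varepsilon),\qquad N''=N_n(1-\varepsilon).$$
Let $u$ be as in Lemma 3.3, with degree $N'$ and $\tau=n^{-1/2+\varepsilon}$. Let $g$ be independent of $u$, with law $\Pi_{N'',N''}$. Our prior is
$$F=f_0(1+u)+g/\nu .$$

By subadditivity of $w$,
$$\|f_0u\|_w\le\sqrt{1+L^2}\,\sum_j|c_j(u)|e^{w(|j|)}=O(N'n^{-\varepsilon}).$$
Also $\|g/\nu\|_w=O(N''^2n^{-\varepsilon})$ and $\|F-f_0\|_\infty=O(n^{-1/4})$. So Lemma 5.1 applies for large $n$. We bound the risk of an estimate $S$ of $\sqrt{\nu F(x)}$ at each point $x$.

If $x\in Z(f_0)$, then $\nu F(x)=g(x)$. Our process is one of intensity $g$, to which independent points have been added. By (3.2) and Proposition 3.4,
$$\mathbb E\big(S-\sqrt{\nu F(x)}\big)^2\ge2\rho(N'',N'')\sim4\kappa N''.$$

If $f_0(x)>0$, reveal $g$ and the process of intensity $\nu f_0(1+u)$. Apply Lemma 3.3 with $A=\nu f_0$ and $B=g(x)\le N''^2$. We have $\tau^{-2}=o(\nu)$, and $K_{N'}*f_0(x)\to f_0(x)$ by Fejér's theorem. Hence
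$$\mathbb E\big(S-\sqrt{\nu F(x)}\big)^2\ge(1-o(1))N'/2 .$$

Integrating in $x$ and using Fatou's lemma,
$$\liminf\frac n{2N_n}R(\Theta_w(L),n)\ge(1-4\varepsilon)^{1/\gamma}\,\frac{1-|Z(f_0)|}8+(2-2\varepsilon)^{1/\gamma}\kappa\,|Z(f_0)| .$$
Let $\varepsilon\to0$ and use Proposition 2.3. For the subfamily, take $f_0=1$; then $F/\int F\ge c$ for large $n$. □

## VI. The Price of Small Densities

The upper and lower bounds agree, and we have proved the two following theorems.

**Theorem 6.1.** *For all $s>0$, $m\ge1$ and $L>0$,*
$$\lim_n\,n^{s/(s+m)}R(\Theta_s(L),n)=\kappa_{s,m}L^{m/(s+m)}\lambda(L).$$
*In particular, the speed of case β occurs if and only if some density of the family vanishes on a set of positive measure.*

**Theorem 6.2.** *Under assumption* W, *for all $L>0$ and $0<c<1$,*
$$R(\Theta_w(L),n)\sim\frac{2N_n}n\Big[\frac{1-\lambda(L)}8+2^{1/\gamma}\kappa\lambda(L)\Big],\qquad R(\Theta_w(L)\cap\{f\ge c\},n)\sim\frac{N_n}{4n}.$$

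Proposition 2.2 now gives the connection with quasi-analyticity.

**Corollary 6.3.** *Under assumption* W, *the ratio of the two risks in Theorem 6.2 tends to*
$$1+(2^{3+1/\gamma}\kappa-1)\lambda(L)\ \ge\ 1+\lambda(L).$$
*This limit equals $1$ for every $L$ if and only if $\int_1^\infty w(t)t^{-2}dt=\infty$. When the integral converges, it tends to $2^{3+1/\gamma}\kappa\ge2^{1/\gamma}$ as $L\to\infty$.*

*Example 1.* Let $m=1$ and $s\le1$. A density of $\Theta_s(L)$ with a zero satisfies $f\le L\,\mathrm{dist}(\cdot,Z(f))^s$. If $v=|\{f>0\}|$, this gives $1\le Lv^{s+1}/(s+1)$, with equality for the density $L(v-x)_+^s$. Hence
$$\lambda(L)=\Big(1-\big((s+1)/L\big)^{1/(s+1)}\Big)_+ .$$
For Lipschitz densities,
$$\sqrt n\,R(\Theta_1(L),n)\to\kappa_{1,1}\big(\sqrt L-\sqrt2\big)_+ .$$

*Example 2.* If $s>1$, the density $2x_1$ belongs to every $\Theta_s(L)$, so there is never a uniform lower bound. However, if $|Z(f)|>0$, then (2.2) and Taylor's formula give $1\le\|f\|_\infty\le CL$. For small $L$ the risk is therefore $o(n^{-s/(s+m)})$.

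*Example 3.* Let $w(t)=t/(\log t)^\beta$ for large $t$, with $\beta\ge0$. Then $N_n\sim\frac12\log n\,(\log\log n)^\beta$, and for large $L$ the family contains densities with zeros, such as $1+\cos2\pi x$. For $\beta\le1$, removing the lower bound costs nothing asymptotically, whatever $L$. For $\beta>1$, it multiplies the risk by a factor which tends to $16\kappa\ge2$ as $L\to\infty$.

*Remark.* The value $1/8$ is the risk per dimension in the Gaussian regime. We do not know whether $\kappa=1/8$, that is, whether a small number of observations per dimension can make trigonometric polynomials strictly harder to estimate.
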